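# No Free Lunch and the Distance Between Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two benchmarks are matched if some black box search algorithm performs on the first exactly as some algorithm performs on the second, under every performance measure. We ask how many matches are needed to pass from one benchmark to another. Within the permutation closure of an injective function on $n$ points, any two benchmarks of equal size are joined by a chain of at most $C$ matches, where $C$ is an absolute constant. If the chain must also carry each function to a prescribed function, the worst case requires $\Theta(n\log n)$ matches.

**Keywords**

Benchmarks, black box search, expanders, no free lunch, performance matching.

## 1 Introduction

A black box search algorithm learns about an objective function only by querying it, and is judged by the sequence of values it sees, its performance vector. Algorithms in this paper are deterministic and never query a point twice. A benchmark is a set of objective functions.

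The no free lunch (NFL) theorems began with the observation that all algorithms perform alike over the set of all functions (Wolpert and Macready, 1997). Sharpened NFL identifies the permutation closed benchmarks as exactly those on which this happens (Schumacher, 2000). Focused NFL treats smaller collections of algorithms. Each pair of algorithms induces a permutation of the functions, and the collection ties on a benchmark exactly when the group generated by these permutations preserves it (Whitley and Rowe, 2008; Duéñez-Guzmán and Vose, 2013). Later refinements are surveyed by Joyce and Herrmann (2018) and McDermott (2019).

These results describe the benchmarks which the group leaves fixed. A generator which moves a benchmark also has a meaning: whatever one algorithm achieves on the old benchmark, the other achieves on the new one. We call two such benchmarks matched. In their discussion of performance matching, Duéñez-Guzmán and Vose (2013, Proposition 7) obtain matches by relabeling the search space. Repeated relabeling only produces copies of the original benchmark. Adaptive algorithms produce more, and matching is then no longer transitive. How far apart, counted in matches, can two benchmarks be? We know of no earlier treatment of this question.

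We answer it for functions without ties, that is, for the $n!$ ways of ranking a search space of $n$ points. Any two benchmarks of rankings which have the same size are at bounded distance, and the bound depends on neither their size nor $n$ (Theorem 5). For example, the rankings whose optimum lies at the first point form a benchmark solved by one query. It is a bounded number of matches from every other benchmark of $(n-1)!$ rankings. By contrast, the group itself has diameter $\Theta(n\log n)$ (Theorem 6).

The closest methods come from outside NFL theory. Boykett et al. (2016) show that controlled swaps generate all permutations of words which preserve letter counts. The same connectivity argument shows that our distances are finite. Routing by matchings (Alon et al., 1994; Nenadov, 2023) gives quantitative results, but on a fixed graph of bounded degree with $n!$ vertices it needs at least order $n\log n$ rounds. Grabowski et al. (2016) use expansion and matchings to show that sets of equal measure can be cut into congruent pieces, provided that each is covered by finitely many translates of the other. Our last step follows their idea. Most of our work goes into a substitute for the covering hypothesis which holds uniformly for all benchmarks, and this is where adaptivity is used.

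## 2 Theoretical Background

We use the notation of Duéñez-Guzmán and Vose (2013). Functions map $\mathcal X=\{1,\dots,n\}$ to a finite set $\mathcal Y$. An algorithm $\mathcal A$ chooses each query, among the points not yet queried, as a function of the previous queries and their values. The $n$ values seen on $f$, in order, form the performance vector $\tilde{\mathcal A}(f)$. The following goes back to Radcliffe and Surry (1995).

THEOREM 1 (UNIQUENESS): *For every algorithm $\mathcal A$, the map $\tilde{\mathcal A}:\mathcal Y^{\mathcal X}\to\mathcal Y^n$ is a bijection.*

A measure is a function $m:\mathcal Y^n\to\mathbb R$, and $\mathcal E_m(\mathcal A,\mathcal F)$ is the average of $m(\tilde{\mathcal A}(f))$ over a nonempty benchmark $\mathcal F$. Duéñez-Guzmán and Vose give focused NFL the following form.

THEOREM 2 (FOCUSED NFL): *The set $\tilde{\mathcal A}(\mathcal F)$ is the same for all $\mathcal A$ in a collection $\mathfrak A$ iff $\mathcal F$ is invariant under the group generated by the maps $\tilde{\mathcal A}^{-1}\tilde{\mathcal B}$ with $\mathcal A,\mathcal B\in\mathfrak A$.*

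Let $\Omega_n$ be the permutation closure of an injective function, and rename its values $1,\dots,n$. Members of $\Omega_n$ are *rankings*. We identify $f$ with the word $f(1)\cdots f(n)$, and speak of points as *positions* and of values as *letters*. Each $\tilde{\mathcal A}$ then permutes $\Omega_n$. The *density* of a set $P\subset\Omega_n$ is $|P|/n!$.

Probability will be used only to prove that suitable deterministic algorithms exist. If $X$ is a sum of $N$ independent variables in $[0,1]$, with $\mathbb EX=\mu\le\nu$, the Chernoff and Hoeffding bounds (Dubhashi and Panconesi, 2009) give

$$\Pr\{X\le\mu/2\}\le e^{-\mu/8},\qquad \Pr\{X\ge2\nu\}\le e^{-\nu/3},\qquad \Pr\{|X-\mu|\ge\epsilon N\}\le2e^{-2\epsilon^2N}.\tag{1}$$

We need one deep result (Kassabov, 2007, Theorem 3).

THEOREM 3 (EXPANSION): *There are constants $L$ and $\epsilon>0$ such that every symmetric group has a generating set of size at most $L$ whose Cayley graph has this property: each set $S$ of at most half the vertices has at least $\epsilon|S|$ neighbors outside $S$.*

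COROLLARY 1: *There are constants $0<\alpha\le1/10$ and $b_0$ such that, for all $n$ and all integers $b\ge b_0$, some list $\pi_1,\dots,\pi_b$ of permutations of the positions has the following property. If $S,T\subset\Omega_n$ have densities $x,y$, and $e(S,T)$ counts the pairs $(f,i)$ with $f\in S$ and $\pi_if\in T$, then*

$$\left|\frac{e(S,T)}{b\,n!}-xy\right|\le b^{-\alpha}\sqrt{x(1-x)y(1-y)}.\tag{2}$$

PROOF: List the generators of Theorem 3 and their inverses, and pad with the identity to length $D=4L$. By Cheeger's inequality (Hoory et al., 2006), the averaging operator of this list has norm at most a constant $\lambda<1$ on functions of mean zero. Choose $j$ with $D^j\le\sqrt b<D^{j+1}$. List each of the $D^j$ products of $j$ entries $\lfloor b/D^j\rfloor$ times, and pad with the identity to length $b$. The norm is now at most $\lambda^j+b^{-1/2}\le b^{-\alpha}$, for suitable $\alpha$ and $b_0$. Applying this bound to the centered indicators of $S$ and $T$ gives Equation (2). □

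## 3 Matched Benchmarks

DEFINITION 1: *Benchmarks $\mathcal F$ and $\mathcal F'$ are* matched *iff $\tilde{\mathcal B}(\mathcal F)=\tilde{\mathcal A}(\mathcal F')$ for some algorithms $\mathcal A,\mathcal B$. The* distance *between two benchmarks is the least number of matches in a chain joining them.*

For nonempty benchmarks the equality says that $\mathcal E_m(\mathcal B,\mathcal F)=\mathcal E_m(\mathcal A,\mathcal F')$ for every $m$, as one sees by taking indicator functions for $m$. Matched benchmarks have equal size, but the converse fails. On $\{1234,2134\}$, the two performance vectors of any algorithm first differ in the letters 1 and 2. On $\{1234,1243\}$, they first differ in the letters 3 and 4. These benchmarks are therefore not matched.

A *move* is the restriction to $\Omega_n$ of a map $\tilde{\mathcal A}^{-1}\tilde{\mathcal B}$. The *length* of a permutation $g$ of $\Omega_n$ is the least number of moves with product $g$. It bounds the distance from $\mathcal F$ to $g\mathcal F$. Inverses of moves are moves. Querying from left to right induces the identity, so every $\tilde{\mathcal B}$ is a move. In particular, so is every permutation of the positions.

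Let $I$ be a set of positions and $\bar I$ its complement. An *$I$-cell* consists of all rankings which agree with a given ranking on $\bar I$. Numbering its free positions and letters in increasing order identifies it with $\Omega_{|I|}$.

LEMMA 1: *If $g$ preserves every $I$-cell and has length at most $L$ on each, then $g$ has length at most $L$.*

PROOF: Since the identity is a move, it suffices to treat $L=1$. Let $g$ act on cell $c$ as $\tilde{\mathcal A}_c^{-1}\tilde{\mathcal B}_c$. Let $\mathcal A$ and $\mathcal B$ both query $\bar I$ in increasing order, which identifies $c$, and then run $\mathcal A_c$ and $\mathcal B_c$ respectively. Then $g=\tilde{\mathcal A}^{-1}\tilde{\mathcal B}$. □

A *shuffle of $I$* applies to each $I$-cell some permutation of the positions in $I$, which may depend on the cell. It is a move by Lemma 1, and is the analogue of a Feistel round (Luby and Rackoff, 1988). In a *random shuffle* $g$, these permutations are uniform and independent. Then $f\in gP$ with probability equal to the density of $P$ in the $I$-cell of $f$, and such events are independent for rankings in distinct $I$-cells.

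### 3.1 Matching in Pieces

DEFINITION 2: *For $P,Q\subset\Omega_n$, write $P\sim_LQ$ iff there are partitions $P=P_1\cup\dots\cup P_L$ and $Q=Q_1\cup\dots\cup Q_L$, with empty parts allowed, and permutations $g_i$ of length at most $L$ such that $g_iP_i=Q_i$.*

We write $P\sim Q$ when $L$ is bounded by an absolute constant. This relation is symmetric. It is preserved by a bounded number of compositions (take common refinements) and by a bounded number of disjoint unions. By Lemma 1, if $P\cap c\sim_LQ\cap c$ within every $I$-cell $c$, then $P\sim_LQ$. Sets of equal size always satisfy $P\sim_{n!}Q$, using singleton parts, so bounded $n$ will never cause difficulty.

Each $g_i$ may disturb rankings outside $P_i$. The next theorem removes these side effects.

THEOREM 4 (EXCHANGE): *Let $P,Q$ be disjoint, and let $P\sim_LQ$ with parts $P_i$ and permutations $g_i$. The involution which exchanges each $f\in P_i$ with $g_if$, and fixes all other rankings, has length bounded in terms of $L$ alone.*

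PROOF: Let $\tau$ transpose two positions. The pairs $\{f,\tau f\}$ are the cells of those positions, so exchanging any selection of these pairs is a move. As $\tau$ varies, the pairs form a connected graph on $\Omega_n$. Hence every permutation has finite length, and we may assume $n\ge4$.

For a move $h$, call the perfect matching $\{\{hf,h\tau f\}:f\in\Omega_n\}$ a *switchboard*. By conjugation, exchanging any selection of its pairs has length at most 3.

Say $g$ is *anchored* at two positions $i,j$ if it preserves the cells of the other $n-2$ positions and acts as a move on each. Let $\tau=(i\;j)$, and let $h$ agree with $g$ where $f(i)<f(j)$ and with the identity elsewhere. Lemma 1 shows that $h$ is a move. When $f(i)<f(j)$, the sequence

$$f,\qquad \tau f=h\tau f,\qquad hf=gf$$

is a walk along two switchboards. The case $f(i)>f(j)$ is symmetric. Thus three switchboards join every $f$ to $gf$ in two steps.

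Every $\tilde{\mathcal A}$ is a product of four anchored permutations. The first transposes position 1 with the first position queried, and is anchored because $n\ge4$. The second query then lies at a position $j\ge2$ determined by the first letter. The second factor transposes 2 with $j$ when $j\ne3$, and is anchored at 1 and 3. The third does so when $j=3$, and is anchored at 1 and 4. The fourth carries out the rest of the run, and is anchored at 1 and 2.

In the remainder of the proof, bounds depend only on $L$. By the above, some union $\Gamma$ of boundedly many switchboards contains, for each $f\in P_i$, a simple path of bounded length from $f$ to $g_if$. The graph $\Gamma$ has bounded degree and the paths have distinct starting points, so each path meets boundedly many others. Greedy coloring divides the paths into boundedly many families of disjoint paths.

Regard the edges $e_1,\dots,e_k$ of a path as transpositions. The product $e_1\cdots e_{k-1}e_ke_{k-1}\cdots e_1$ exchanges its ends and fixes everything else. Within a family, form these products simultaneously. Each stage exchanges the pairs of a matching in $\Gamma$, and has bounded length because that matching can be divided among the switchboards. Treating the families in turn gives the involution. □

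It remains to show that $P\sim Q$ whenever $|P|=|Q|$.

### 3.2 Small Benchmarks

The members of a sparse set can be separated from one another and then steered individually.

LEMMA 2: *Fix an integer $c\ge3$ and let $n$ be sufficiently large. Suppose $k^c\ge n\ge(c+2)k$ and $|P|\le(n-(c+2)k)!$. Assign to each $f\in P$ a word $w_f$ of at most $k$ distinct letters. Then some $g$ of length at most 4 makes $gf$ begin with $w_f$ for every $f\in P$.*

PROOF: Let $I\subset J\subset K$ be the last $ck$, $(c+1)k$ and $(c+2)k$ positions. We apply four shuffles, and call the current images of the elements of $P$ members.

First shuffle $\bar K$ at random. The number of members in a $K$-cell is a sum of independent indicators with total mean at most $|P|/(n-|K|)!\le1$. It reaches $n$ with probability at most $1/n!$. There are fewer than $n!$ such cells, so some shuffle leaves fewer than $n$ members in each.

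Next shuffle $K\setminus J$ at random. Two members of a $K$-cell land in the same $J$-cell only if they come to agree on $K\setminus J$. This is impossible if they share a $(K\setminus J)$-cell, and otherwise has probability at most $1/k!$. Since $n^2<k!$, each $K$-cell admits a choice without collisions. These choices can be made separately, so every $J$-cell now has at most one member.

A shuffle of $J$ can therefore rearrange the last $(c+1)k$ letters of each member as we please. For the image of $f$, put those letters of $w_f$ which lie in $J$ into $J\setminus I$. All letters of $w_f$ then lie outside $I$. The list of their positions has at most $(n+1)^k\le(ck)!$ possible values, since $(ck)!\ge(ck/e)^{ck}$. Arrange the letters in $I$ so that their relative order encodes this list.

Finally, a shuffle of $\bar I$ reads the code and brings the listed positions to the front. □

For $0\le s\le n!$, define a set $Z_s$ as follows. Divide $s$ as evenly as possible among the first letters, divide each share as evenly as possible among the second letters, and so on. Each prefix of length $j$ receives the floor or the ceiling of $s(n-j)!/n!$. Each ranking thus receives 0 or 1, and $Z_s$ consists of those receiving 1.

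LEMMA 3: *Fix $0<\eta<1$ and let $n$ be sufficiently large. Suppose $n^\eta\le r\le(1-\eta)n$, and let $P$ have density $\rho\le n^{-\eta r}$. For some $g$ of length bounded in terms of $\eta$, the sets $gP$ and $Z_{|P|}$ have equally many members with each prefix of length $r$.*

PROOF: Put $c=\lceil3/\eta\rceil$ and $k=\lfloor\eta r/(c+2)\rfloor$, so that $k^c\ge n$ for large $n$. Choose a bijection from $P$ to $Z_{|P|}$. We give each member the first $r$ letters of its partner, $k$ letters at a time.

Suppose $j<r$ letters have been placed, and put $n'=n-j$. Then $n'\ge\eta n\ge(c+2)k$. Each cell of the last $n'$ positions holds at most $\lceil\rho\,n'!\rceil$ members, and

$$\rho\,n'!\le n^{-\eta r}\,n^{(c+2)k}\,(n'-(c+2)k)!\le(n'-(c+2)k)!.$$

Lemma 2 therefore applies in every such cell. By Lemma 1, the next letters are placed in four moves. The total length is at most $4\lceil r/k\rceil$. □

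PROPOSITION 1: *For each $0<\epsilon<1$ there is $L$ such that, for all $n$, any $P,Q\subset\Omega_n$ with $|P|=|Q|\le(n!)^{1-\epsilon}$ satisfy $P\sim_LQ$.*

PROOF: We may take $n$ large. Put $\eta=\epsilon/2$ and $r=\lfloor(1-\eta)n\rfloor$. The density satisfies $\rho\le(n!)^{-\epsilon}\le n^{-\eta n-1}$, so Lemma 3 applies. Moreover $\rho(n-r)!\le1$, so each prefix of length $r$ belongs to at most one member of $gP$. A shuffle of the last $n-r$ positions carries $gP$ to $Z_{|P|}$. The same argument applies to $Q$. □

## 4 Benchmarks of Arbitrary Size

To treat larger sets, we spread them evenly over cells in which they are small enough for Proposition 1.

Consider a density $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. With $\alpha$ as in Corollary 1, let $d$ be the least even integer such that $(d!)^{-\alpha}\le\delta$. *Until Theorem 5, assume $d\le n/2$.* The choice of $\delta_0$ makes $d$, and hence $n$, large enough for the estimates below.

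A *bucket* is a cell of the last $d$ positions. It contains $b=d!$ rankings, and a set of density $\delta$ has on average $t=\delta b$ members per bucket. By the choice of $d$,

$$b^{-\alpha}\le\delta\le d\,b^{-\alpha},\qquad t\ge b^{9/10},\qquad 13t\le b^{1-\alpha/2}.\tag{3}$$

Applying Proposition 1 within each bucket, with $\epsilon=\alpha/2$, gives the following.

COROLLARY 2: *If $|P\cap c|=|Q\cap c|\le13t$ for every bucket $c$, then $P\sim Q$.*

Put $h=0$ if $d\ge n^{1/10}$. Otherwise choose $h$ with $n^{3/4}\le2^h<2n^{3/4}$. In either case,

$$4^ht\ge n^{3/2}.\tag{4}$$

Let $R$ be the last $2^hd$ positions. A set of density $\rho$ is *level* if its density in every $\bar R$-cell, that is, among the rankings with any given suffix on $R$, lies between $\rho/2$ and $2\rho$.

LEMMA 4: *Every set of density $\rho\in[\delta^2/2,\delta]$ is carried to a level set by a permutation of bounded length.*

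PROOF: Case 1. $d\ge n^{1/10}$.

By Equation (3), $\rho\le d^{-\alpha d/2}\le n^{-\alpha d/20}$. Apply Lemma 3 with $r=d$ and $\eta=\alpha/20$. Each prefix of length $d$ receives the floor or the ceiling of $\rho(n-d)!$, and this number is at least $\delta^2b/2\ge1$. Reversing the positions gives a level set.

Case 2. $d<n^{1/10}$.

Here $d|R|<2n^{19/20}$. Let $U,W$ be disjoint sets of positions with $|U|=d$ and $|W|\le|R|$. For an assignment $u$ of letters to $U$, let $\rho(u)$ be the density of our set among the rankings extending $u$. An assignment $w$ to $W$ is compatible with $N=(1-o(1))n^d$ of the assignments $u$, which is all but a fraction $o(1)$ of them.

Shuffle $\bar U$ at random. The new density among the rankings extending $w$ is an average of $N$ independent variables in $[0,1]$, one for each compatible $u$, with means $\rho(u)$. Since $\rho^2\ge b^{-4\alpha}/4\ge n^{-2d/5}/4$, we have $N\rho^2\ge n^2$. By Equation (1), this average deviates from its mean by more than $\rho/10$ with probability at most $2e^{-n^2/50}$. There are at most $n!$ assignments $w$, so some shuffle avoids all such deviations.

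Use this first with $U=\{1,\dots,d\}$ and $W=\{d+1,\dots,2d\}$. The $\rho(u)$ are nonnegative with overall average $\rho$, so each mean is at most $(1+o(1))\rho$. Every resulting density is therefore at most $2\rho$.

Use it again with $U=\{d+1,\dots,2d\}$ and $W=R$. Now all $\rho(u)\le2\rho$, so omitting a fraction $o(1)$ of them leaves an average of $(1+o(1))\rho$. The resulting set is level. □

### 4.1 Filling Every Bucket

When $\delta$ is constant, buckets have bounded size, and even a random set misses a constant fraction of them. An algorithm can avoid such accidents by deciding gradually which $d$ positions to leave until last.

LEMMA 5: *A level set of density $\delta$ is carried by two moves to a set with at least $t/8$ members in every bucket.*

PROOF: The first move is a random shuffle of $\bar R$. Within any one $R$-cell, rankings then belong to the image independently, each with probability at least $\delta/2$.

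Divide $R$ into blocks $U_1,\dots,U_{2^h},V_1,\dots,V_{2^h}$ of $d/2$ positions each. A *window of height $j$* is the union of the $U$-blocks indexed by one dyadic interval of length $2^j$ and the $V$-blocks indexed by a dyadic interval of the same length. Thus $R$ is the window of height $h$, and the $4^h$ windows of height 0 are the sets $U_i\cup V_k$. A window of positive height has four *subwindows*, obtained by halving both intervals.

For a window $W$, define *good* $W$-cells recursively. At height 0, a cell is good if it has at least $t/8$ members. At positive height, it is good if, for some subwindow $W'$, all the $W'$-cells inside it are good. Other cells are *bad*.

Suppose all $R$-cells are good. Let $\mathcal A$ begin by querying $\bar R$. Whenever the rankings consistent with its observations form a good $W$-cell of positive height, let it choose $W'$ as in the definition and query $W\setminus W'$. After $n-d$ queries, the consistent rankings form a good cell of height 0, and $\mathcal A$ finishes in any order. The preimage of every bucket under $\tilde{\mathcal A}$ is such a cell, so $\tilde{\mathcal A}$ serves as the second move. It therefore suffices to show that a given $R$-cell is bad with probability less than $1/n!$.

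A bad cell of positive height contains a bad cell for each of its four subwindows. A bad $R$-cell thus contains a nested system of bad cells, one for each window. A cell of height $j$ has $(2^jd)!$ elements, so the logarithm of the number of possible nested systems is at most

$$\sum_{j=1}^h4^{h-j+1}\,2^jd\,\ln(2^jd)\le4^{h+1}d\ln(4d)\le4^ht/64.\tag{5}$$

Fix a system. Its $4^h$ cells of height 0 may overlap, but we claim that their union has at least $4^hb/2$ elements. The argument is a dimension count, as in the linear algebra proof of the Sauer–Shelah lemma (Frankl and Pach, 1983).

Partition the $R$-cell into *boxes* according to the set of letters in each block. With $q=(d/2)!$, a box is a product of copies of $\{0,\dots,q-1\}$, with a coordinate $u_i$ for each $U_i$ and $v_k$ for each $V_k$. A *face of type $(i,k)$* is obtained by varying $u_i,v_k$ and fixing the other coordinates. A $(U_i\cup V_k)$-cell is the union of $\binom d{d/2}$ faces of type $(i,k)$, lying in distinct boxes. Hence the faces which our system contributes to any one box have distinct types.

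For each type $(i,k)$ present in a box, consider the $(q-1)^2$ indicator functions

$$[u_i=a]\,[v_k=a'],\qquad a,a'\ne0.$$

Taken over all types present, these functions are linearly independent on the union of the faces. Indeed, restrict a linear combination $F$ to the face of type $(i,k)$ and form

$$F(a,a')-F(a,0)-F(0,a')+F(0,0).$$

Functions of other types depend on at most one of the two free coordinates, and cancel. What remains is the coefficient of $[u_i=a][v_k=a']$. So the union has at least $(q-1)^2$ elements per face. Summing over boxes gives at least $4^h\binom d{d/2}(q-1)^2=4^hb(1-1/q)^2$ elements, which proves the claim.

The expected number of members in the union is thus at least $4^ht/4$. If all cells of the system are bad, the actual number is less than $4^ht/8$. By Equation (1), this has probability at most $\exp(-4^ht/32)$. Equations (4) and (5) now bound the probability that the $R$-cell is bad by

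$$\exp(-4^ht/64)\le\exp(-n^{3/2}/64)<1/n!.$$

□

### 4.2 Relieving Crowded Buckets

The next proof lets one part of a word select a step in an expander for the other part, as in the zig-zag product (Reingold et al., 2002).

LEMMA 6: *Every set of density $\delta$ splits into three parts, each of which is carried by a permutation of bounded length to a set with at most $4t$ members in every bucket.*

PROOF: Make the set level by Lemma 4, and shuffle $\bar R$ at random. The number of members in a bucket is a sum of independent indicators with mean at most $2t$. It exceeds $4t$ with probability at most $e^{-2t/3}\le\delta^2$. For some shuffle, therefore, at most a fraction $\delta^2$ of the buckets are crowded in this way. The members of the other buckets form the first part.

The remaining members lie in a set $P'$ of size $\lfloor\delta^2n!\rfloor$, and it suffices to split $P'$ into two suitable parts. By Lemma 4 we may assume that $P'$ is level.

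Fix the set of letters in the last $d$ positions. The corresponding rankings are pairs $(v,i)$, where $v$ is one of $N=(n-d)!$ prefixes and $i\in\{1,\dots,b\}$ numbers the suffixes. Since $P'$ is level, it contains at most $2\delta^2bN=2\delta tN$ of them. Take $\pi_1,\dots,\pi_b$ from Corollary 1 for $\Omega_{n-d}$. Regard $(v,i)$ as an edge of a bipartite multigraph, joining $v$ on the left to $\pi_iv$ on the right.

Every nonempty set $E$ of edges from $P'$ has a vertex of degree between 1 and $2t$. Otherwise, let its left and right endpoints have densities $x$ and $y$, and put $z=\sqrt{xy}$. Then $2tNz<|E|\le2\delta tN$, so $z<\delta$. But Equations (2) and (3) give the contradiction

$$|E|\le bN(z^2+b^{-\alpha}z)\le2\delta bNz=2tNz.$$

Starting with all edges from $P'$, repeatedly choose such a vertex, assign its remaining edges to it, and delete them. Each vertex is assigned at most $2t$ edges. The edges assigned to left vertices already number at most $2t$ per bucket. Those assigned to right vertices do so after the shuffle $(v,i)\mapsto(\pi_iv,i)$. Doing this for every set of final letters gives the other two parts. □

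Call a set of density $\delta$ *balanced* if it has between $t/8$ and $13t$ members in every bucket.

PROPOSITION 2: *Every set $P$ of density $\delta$ satisfies $P\sim P^*$ for some balanced $P^*$.*

PROOF: By Lemmas 4 and 5, some $P_0\subset P$ is carried by a permutation of bounded length to a set with exactly $\lceil t/8\rceil$ members per bucket. Intersect $P\setminus P_0$ with the three parts from Lemma 6. The images of the four resulting pieces have sizes totaling between $t/8$ and $13t$ in each bucket. Choose disjoint subsets of those sizes in each bucket, and let $P^*$ be their union. Corollary 2 relates each image to its share of $P^*$. □

### 4.3 Exact Matching

PROPOSITION 3: *Any two balanced sets $P,Q$ of density $\delta$ satisfy $P\sim Q$.*

PROOF: Put $s=\delta n!$. Fix a constant integer $D\ge b_0$ with $D^{-\alpha}\le1/600$, and take $\pi_1,\dots,\pi_D$ from Corollary 1 for $\Omega_n$.

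Form a network with a left and a right copy of each bucket $c$. Join the source to the left copy with capacity $|P\cap c|$, and the right copy to the sink with capacity $|Q\cap c|$. For each $f\in\Omega_n$ and $i\le D$, add an arc of capacity 1 from the left bucket of $f$ to the right bucket of $\pi_if$. By the max-flow min-cut theorem, an integral flow of value $s$ exists provided

$$e(S,T)\ge|P\cap S|+|Q\cap T|-s\tag{6}$$

for all unions of buckets $S,T$.

Let $S,T$ have densities $x,y$. We may assume that the right side is positive and, by symmetry, that $x\le y$. Balance gives

$$|P\cap S|\le13xs,\qquad|Q\cap T|\le13ys,\qquad s-|Q\cap T|\ge(1-y)s/8.$$

Hence $y>1/26$ and $1-y<104x$. Taking $\delta_0\le1/676$, Equation (2) yields

$$e(S,T)\ge D\,n!\,x\left(\frac1{26}-\frac{\sqrt{104}}{600}\right)\ge\frac{n!\,x}{52}\ge13xs\ge|P\cap S|,$$

which implies Equation (6).

Let $F_i$ be the set of $f$ for which the flow uses arc $(f,i)$. For every bucket $c$,

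$$\sum_i|F_i\cap c|=|P\cap c|,\qquad\sum_i|\pi_iF_i\cap c|=|Q\cap c|.$$

Partition $P$ into sets $P_i$ with the same bucket counts as $F_i$, and $Q$ into sets $Q_i$ with the same bucket counts as $\pi_iF_i$. Corollary 2 gives $P_i\sim F_i\sim\pi_iF_i\sim Q_i$. There are only $D$ indices, so $P\sim Q$. □

THEOREM 5 (BOUNDED MATCHING): *There is an absolute constant $C$ such that, for every $n$, any two benchmarks $\mathcal F,\mathcal F'\subset\Omega_n$ of equal size are at distance at most $C$. In fact, some involution of length at most $C$ exchanges $\mathcal F\setminus\mathcal F'$ with $\mathcal F'\setminus\mathcal F$ and fixes all other rankings.*

PROOF: By the Exchange Theorem, it suffices to prove $P\sim Q$ for all sets of equal size. We may take $n$ large. Cutting both sets into $\lceil2/\delta_0\rceil$ parts of corresponding sizes reduces to density $0<\delta\le\delta_0$. Define $d$ as above.

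If $d>n/2$, then $\delta<((d-2)!)^{-\alpha}\le(n!)^{-\alpha/3}$, and Proposition 1 applies. If $d\le n/2$, Propositions 2 and 3 give $P\sim P^*\sim Q^*\sim Q$. □

## 5 Limits to Bounded Matching

Theorem 5 leaves us free to decide which member of $\mathcal F'$ corresponds to each member of $\mathcal F$. That freedom is necessary. Let $\Delta_n$ be the greatest length of a permutation of $\Omega_n$. It is the diameter of the group in Theorem 2, taken for all algorithms and restricted to rankings.

THEOREM 6 (DIAMETER): *$\Delta_n=\Theta(n\log n)$.*

PROOF: On rankings, an algorithm is determined by choosing one of $i$ remaining positions after each of the $n!/i!$ sequences of $n-i$ letters. Since $\sum_{i\ge2}(\ln i)/i!\le\sum_{i\ge2}(i-1)/i!=1$, there are at most $e^{n!}$ maps $\tilde{\mathcal A}$, and at most $e^{2n!}$ moves. There are at least $(n!/e)^{n!}$ permutations of $\Omega_n$. Hence $\Delta_n\ge(\ln n!-1)/2$.

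For the upper bound we use the rearrangeable networks of Beneš (1965), in their form for arbitrary sizes (Chang and Melhem, 1997). With $k=\lceil\log_2n\rceil$, every permutation of $\{0,\dots,n-1\}$ can be written as

$$s_0s_1\cdots s_{k-1}s'_{k-1}\cdots s'_1s'_0,\tag{7}$$

where $s_j$ and $s'_j$ are products of disjoint transpositions of the form $(i\;\,i+2^j)$.

To see this, join two items when they start in a common pair $\{2i,2i+1\}$, and again when they end in one. The components are even cycles and, for odd $n$, one path of even length between the items starting and ending at $n-1$. Color the items alternately even and odd, with the ends of that path even. The factors $s'_0$ and $s_0$ take items to and from places having the parity of their color. The middle factors are obtained by induction on the even and odd places separately.

Now let $\sigma$ shift the positions cyclically, and call its orbits on $\Omega_n$ *columns*. Number each column as $f,\sigma f,\dots,\sigma^{n-1}f$. Given a permutation preserving every column, apply Equation (7) in all columns at once. Each factor exchanges the members of some set with their images under $\sigma^{2^j}$, and has bounded length by the Exchange Theorem. Every permutation preserving the columns therefore has length $O(\log n)$.

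For arbitrary $g$, draw an edge from the column of $f$ to the column of $gf$, for each $f$. This is an $n$-regular bipartite multigraph, so König's theorem gives a proper edge coloring by the $n$ letters. Each column has exactly one ranking with each first letter. Move $f$ within its column to the ranking which begins with its color. Then move it to the column of $gf$, keeping the first letter, and finally within that column to $gf$. The middle stage has length at most $\Delta_{n-1}$ by Lemma 1. Thus $\Delta_n\le\Delta_{n-1}+O(\log n)$. □

An absolute bound also fails for benchmarks which are spread over many permutation closures.

PROPOSITION 4: *Let $n\ge2$ and $|\mathcal Y|=n+k$, where $k\ge0$. There are two benchmarks of injective functions, each containing exactly half of every permutation closure of such a function, which no chain of fewer than $(k+1)^2/12$ matches can join.*

PROOF: Let $N$ be the number of injective functions. Counting as in Theorem 6, the logarithm of the number of restrictions of maps $\tilde{\mathcal A}$ to them is at most

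$$\sum_{i\ge2}\frac{N\ln i}{(k+1)\cdots(k+i)}\le\frac{2N}{(k+1)^2}.$$

At most $\exp(4LN/(k+1)^2)$ benchmarks therefore lie within distance $L$ of a given one. There are at least $2^{N/2}$ benchmarks of the stated kind. Reaching them all requires $L\ge(k+1)^2(\ln2)/8>(k+1)^2/12$. □

## 6 Conclusion

Focused NFL determines the benchmarks which are fixed by the group of a collection of algorithms. We have studied how the group of all algorithms moves benchmarks of rankings. Size is the only invariant, and a bounded number of matches erases every other difference between two benchmarks (Theorem 5). Prescribing the image of each function raises the cost to $\Theta(n\log n)$ (Theorem 6).

As is usual in NFL theory, the algorithms are unrestricted decision trees, and no claim is made about their efficiency. The constant $C$ given by the proof is very large, and we have not determined its least value. The proof also uses the absence of ties, through the fact that all cells of a set of positions have the same size. Whether an absolute bound holds within the permutation closure of every function remains open.

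## References

Alon, N., Chung, F., and Graham, R. (1994). Routing permutations on graphs via matchings. *SIAM Journal on Discrete Mathematics*, 7:513–530.

Beneš, V. (1965). *Mathematical theory of connecting networks and telephone traffic*. New York: Academic Press.

Boykett, T., Kari, J., and Salo, V. (2016). Strongly universal reversible gate sets. arXiv:1602.04967.

Chang, C., and Melhem, R. (1997). Arbitrary size Benes networks. *Parallel Processing Letters*, 7:279–284.

Dubhashi, D., and Panconesi, A. (2009). *Concentration of measure for the analysis of randomized algorithms*. Cambridge University Press.

Duéñez-Guzmán, E., and Vose, M. (2013). No free lunch and benchmarks. *Evolutionary Computation*, 21:293–312.

Frankl, P., and Pach, J. (1983). On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4:21–23.

Grabowski, Ł., Máthé, A., and Pikhurko, O. (2016). Measurable equidecompositions for group actions with an expansion property. arXiv:1601.02958.

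Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561.

Joyce, T., and Herrmann, J. (2018). A review of no free lunch theorems, and their implications for metaheuristic optimisation. In *Nature-inspired algorithms and applied optimization* (pp. 27–51). Cham: Springer.

Kassabov, M. (2007). Symmetric groups and expander graphs. *Inventiones Mathematicae*, 170:327–354. Theorem numbering as in arXiv:math/0505624.

Luby, M., and Rackoff, C. (1988). How to construct pseudorandom permutations from pseudorandom functions. *SIAM Journal on Computing*, 17:373–386.

McDermott, J. (2019). When and why metaheuristics researchers can ignore "no free lunch" theorems. arXiv:1906.03280.

Nenadov, R. (2023). Routing permutations on spectral expanders via matchings. *Combinatorica*, 43:737–742.

Radcliffe, N., and Surry, P. (1995). Fundamental limitations on search algorithms: Evolutionary computing in perspective. In *Computer science today. Lecture notes in computer science*, Vol. 1000 (pp. 275–291). Berlin: Springer.

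Reingold, O., Vadhan, S., and Wigderson, A. (2002). Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Annals of Mathematics*, 155:157–187.

Schumacher, C. (2000). Black box search: Framework and methods. PhD thesis, The University of Tennessee, Knoxville.

Whitley, D., and Rowe, J. (2008). Focused no free lunch theorems. *Proceedings of GECCO-2008*, pp. 811–818.

Wolpert, D., and Macready, W. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1:67–82.
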